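# The Price of Positive Semidefiniteness in Kernel Networks with $l^q$-Norm Regularization

Claude

*Autonomous unpublished manuscript*

We determine how much a kernel network with $l^q$-norm regularization, $1\le q\le2$, can gain from a kernel that is not positive semidefinite. For bounded outputs, whatever some kernel learns at the rate $m^{-\theta}$, Mercer kernels chosen from the inputs and their distribution learn at the rate $m^{-\theta/(1+\theta)}$. This exponent is sharp. For each $0<\theta<1$, one Hölder continuous kernel with $q=1$ attains $m^{-\theta}\log m$ uniformly on a family of distributions with finitely supported marginals. On this family no Mercer kernel chosen without the outputs improves on $m^{-\theta/(1+\theta)}$ by more than a logarithmic factor, even if $q$ and the regularization parameter are tuned in hindsight. The cause is that Mercer networks cannot select variables. For one relevant variable among $n$ random signs, and $Cn\log n\le m\le\exp(cn^{1/3})$, their error at the sample points is $n/m$ up to logarithms, while an explicit nonsymmetric kernel attains $O(\log n/m)$.

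## 1. Introduction

In regression learning one observes a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, drawn independently from an unknown distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^n$ is compact. The target is the regression function $f_\rho(x)=\mathbb E(Y\mid X=x)$. Write $\rho_{\mathcal X}$ for the marginal distribution, $\mathbf x=(x_i)_{i=1}^m$ for the inputs, and

$$\|f\|_\rho^2=\int f^2\,d\rho_{\mathcal X},\qquad \|f\|_{\mathbf x}^2=\frac1m\sum_{i=1}^mf(x_i)^2. \tag{1}$$

Then $\|f-f_\rho\|_\rho^2$ is the excess generalization error of $f$, and $\|f-f_\rho\|_{\mathbf x}^2$ is its error at the sample points.

A kernel is any continuous function $K:\mathcal X\times\mathcal X\to\mathbb R$. It is a Mercer kernel if it is symmetric and positive semidefinite. With $f_\alpha=\sum_i\alpha_iK(\cdot,x_i)$, $1\le q\le2$, and $\eta>0$, the kernel network is

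$$f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad \alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\big(y_i-f_\alpha(x_i)\big)^2+\eta\,m^{q-1}\sum_{i=1}^m|\alpha_i|^q. \tag{2}$$

Qu and Sun [1] proved learning rates for (2) without conditions on the input space or the marginal, within the framework of [2]. For $q=2$, see [3] and the optimal rates in [4]. For $q=1$, see [5] and the sharper rates in [6]. Gaussian kernels with general $q$ are treated in [7].

A principal motivation for this theory is that (2) accepts kernels outside the Mercer class. The cited results show that such kernels can be used. They do not say whether such a kernel ever outperforms the best Mercer kernel in the same algorithm.

The closest result is due to Balcan, Blum, and Srebro [8]. They showed that a general similarity function with an $l^1$ margin can be far stronger than every Mercer kernel with a Hilbert space margin. That comparison changes the kernel and the penalty together, so it does not restrict a Mercer kernel used with an $l^1$ penalty.

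Other familiar lower bounds do not decide the question either. Dimension arguments [9] restrict all kernels in (2) equally. Bounds for linear estimators [10] and rotation invariant algorithms [11, 12] do not apply, since (2) is nonlinear for $q<2$ and the kernel may single out the coordinate axes.

In this paper we prove lower bounds that hold for all Mercer kernels and all $q\in[1,2]$ at once, and we use them to find the exact worst-case loss in the learning exponent. The main new step is a rigidity property of positive semidefinite matrices. If such a matrix reproduces many random vectors with coefficients of bounded $l^1$ norm, then it has so many large eigenvalues that the network must also fit the noise.

The use of optimality conditions to play shrinkage against noise is related to [13, 14], which concern a given design matrix. We also use Maurey's sparsification [15], the idea from [8] of letting the center select a function, and a leave-one-out argument in the manner of Forster and Warmuth [16].

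## 2. Assumptions and Main Results

Outputs are bounded throughout, and estimators are not truncated. The letters $c,C$ denote positive absolute constants that may change between occurrences. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large.

The first theorem limits the advantage of a general kernel.

**Theorem 1.** *Let $K$ be any kernel and let $m'\ge2m$. There are a Mercer kernel $K'$ and a parameter $\eta'>0$, depending only on $K$, $m$, $\rho_{\mathcal X}$, and $x_1,\dots,x_{m'}$, with the following property. Let $f'$ be the network with $K'$, $\eta'$, and $q=2$ on $m'$ observations. Let $f_{\mathbf z}$ be the network with $K$ and any $q,\eta$ on $m$ observations. If $|y|\le M$ almost surely, then*

$$\mathbb E\|f'-f_\rho\|_\rho^2\le8\,\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2+74M^2\frac m{m'}. \tag{3}$$

Our main result is that this loss cannot be avoided. Below, $\inf_{q,\eta}$ runs over $q\in[1,2]$, $\eta>0$, and all minimizers in (2). It stands inside the expectation, so it covers every data-driven tuning rule.

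**Theorem 2.** *Let $0<\theta<1$. There are a Hölder continuous kernel $K_\theta$ on $[0,1]$ and a family $\mathcal P_\theta$ of distributions on $[0,1]\times[-2,2]$, with finitely supported marginals, such that the following hold for all large $m$.*

*(i) The network with $K_\theta$, $q=1$, and $\eta=12\sqrt{\log m/m}$ satisfies*

$$\sup_{\rho\in\mathcal P_\theta}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le Cm^{-\theta}\log m. \tag{4}$$

*(ii) For every rule that selects a Mercer kernel from $m$, $\rho_{\mathcal X}$, and $\mathbf x$,*

$$\sup_{\rho\in\mathcal P_\theta}\mathbb E\inf_{q,\eta}\|f_{\mathbf z}-f_\rho\|_\rho^2\ge\frac{c\,m^{-\theta/(1+\theta)}}{\log^3m}. \tag{5}$$

*The same holds for symmetric kernels, with $\log^5m$ in place of $\log^3m$.*

**Corollary 3.** *Suppose that some kernel network has expected excess error $O(m^{-\theta})$, $0<\theta<1$, uniformly on a family of distributions with $|y|\le M$. Then networks with Mercer kernels selected from $m,\rho_{\mathcal X},\mathbf x$ attain $O(m^{-\theta/(1+\theta)})$ on that family. No larger exponent is valid for all such families.*

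The next two theorems exhibit the separation for explicit kernels on $\mathcal X=[-1,1]^n$.

*Definition 4.* Fix the inputs, a kernel $K$, and targets $f_1,\dots,f_N$. Let $f_{\mathbf z,k}$ be the network for the outputs $y_i=f_k(x_i)+\xi_i$, where the $\xi_i$ are independent random signs. Put

$$\mathcal R_{\mathbf x}(K)=\frac1N\sum_{k=1}^N\mathbb E_\xi\inf_{q,\eta}\|f_{\mathbf z,k}-f_k\|_{\mathbf x}^2, \tag{6}$$

and define $\mathcal R_\rho(K)$ in the same way with $\|\cdot\|_\rho$.

Let $n_0=\lceil\log_2n\rceil$, choose distinct $\omega_1,\dots,\omega_n\in\{\pm1\}^{n_0}$, and write $x^{(k)}$ for the $k$th coordinate of $x$. Define

$$K_{\rm sel}(x,u)=\sum_{k=1}^nx^{(k)}\prod_{t=1}^{n_0}\frac{1+\omega_k^{(t)}u^{(t)}}2. \tag{7}$$

**Theorem 5.** *Let $\rho_{\mathcal X}$ be uniform on $\{\pm1\}^n$, let $f_k(x)=x^{(k)}$, and suppose that $n\ge C$ and $Cn\log n\le m\le\exp(cn^{1/3})$. With probability at least $1-1/n$ over the inputs, the following hold.*

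*(i) Every Mercer kernel $K$ satisfies $\mathcal R_{\mathbf x}(K)\ge cn/(m\log^3m)$.*

*(ii) For $K_{\rm sel}$, a suitable $\eta=\eta(n,m,q)$, and every $k$,*

$$\mathbb E_\xi\big(\|f_{\mathbf z,k}-f_k\|_\rho^2+\|f_{\mathbf z,k}-f_k\|_{\mathbf x}^2\big)\le\begin{cases}C\log n/m,&q=1,\\ C_q(nm)^{1-1/q}/m,&1<q<2.\end{cases} \tag{8}$$

*Suppose instead that $\rho_{\mathcal X}$ is uniform on $P$ independent random vertices, where $Cn\log n\le P\le\exp(cn^{1/3})$ and $m\ge CP\log P$. Then, with the same probability over the vertices and the inputs, (ii) holds and every Mercer kernel satisfies $\mathcal R_\rho(K)\ge cn/(m\log^3P)$.*

The linear kernel with $\eta\downarrow0$ gives $\mathcal R_{\mathbf x}\le n/m$. Thus the best Mercer network matches ordinary least squares up to logarithms.

Taking $m=n^\beta$ with $1<\beta<1/(q-1)$ gives a polynomial gap for every $q<2$. For $q=2$ there is no gap at the sample points. Indeed, the fitted values then depend on $A=(K(x_i,x_j))$ only through $AA^{\mathsf T}$, and $(AA^{\mathsf T})^{1/2}$ is the matrix of a Mercer kernel.

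Symmetric indefinite kernels can also outperform all Mercer kernels. Let

$$K_{\rm par}(x,u)=\prod_{t=1}^n\frac{1+x^{(t)}+u^{(t)}-x^{(t)}u^{(t)}}2. \tag{9}$$

**Theorem 6.** *Let $\rho_{\mathcal X}$ be uniform on $\{\pm1\}^n$, and let the targets be the $N=2^n$ products $\prod_{t\in T}x^{(t)}$, $T\subset\{1,\dots,n\}$. Suppose that $n\ge C$ and $m\ge CN\log N$. With probability at least $1-1/N$ over the inputs, every Mercer kernel satisfies*

$$\mathcal R_\rho(K)\ge c\min\{N/m,\ m^{-1/2}\}, \tag{10}$$

*while $K_{\rm par}$ with $q=1$ and a suitable $\eta=\eta(N,m)$ gives $\mathbb E_\xi\|f_{\mathbf z,k}-f_k\|_\rho^2\le C\log N/m$ for every $k$.*

Two limitations should be noted. The hard marginal in (5) changes with $m$, so Theorem 2 concerns uniform rates. Also, Theorem 5(i) concerns the error at the sample points, and we do not prove its analogue for $\mathcal R_\rho$ under the uniform marginal in that range of $m$.

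## 3. Rough Lower Bounds of $l^q$-Regularization

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $l^p$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms, and $\sigma_j$ is the $j$th largest singular value.

Parts (a) and (b) of the following lemma are [17, Corollary 4.10] and [18, Theorem 2.1]. Part (c) collects the Hoeffding and Chernoff inequalities.

**Lemma 7.** *Let $\xi$ be a vector of independent random signs and let $t>0$.*

*(a) If $F$ is convex and $1$-Lipschitz, then $\mathbb P(|F(\xi)-\operatorname{Med}F(\xi)|\ge t)\le4e^{-t^2/16}$.*

*(b) For every matrix $B$, $\mathbb P(\,||B\xi|-\|B\|_F|>t)\le2e^{-ct^2/\|B\|^2}$.*

*(c) For every vector $v$, $\mathbb P(\langle v,\xi\rangle>t|v|)\le e^{-t^2/2}$. A binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$.*

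The lower bounds use only one property of the algorithm, and this property involves neither $q$ nor $\eta$.

**Lemma 8.** *Let $\alpha$ minimize (2), and put $A=(K(x_i,x_j))$ and $r=y-A\alpha$. Then*

$$|A^{\mathsf T}r|\,\|\alpha\|_1\le\sqrt m\,\langle r,A\alpha\rangle. \tag{11}$$

*Proof.* By optimality, $A^{\mathsf T}r$ is a positive multiple of a subgradient of $\|\cdot\|_q^q$ at $\alpha$. Hence $\|A^{\mathsf T}r\|_{q'}\|\alpha\|_q=\langle A^{\mathsf T}r,\alpha\rangle$, where $q'\in[2,\infty]$ is the conjugate exponent. Now use $|v|\le m^{1/2-1/q'}\|v\|_{q'}$ and $\|\alpha\|_1\le m^{1/q'}\|\alpha\|_q$. ∎

All our examples fit one setting. There are sites $u_1,\dots,u_P$, and $x_i=u_{p_i}$. Let $D$ be the $m\times P$ matrix whose $i$th row is the $p_i$th unit vector. The targets satisfy $f_k(u_p)=a\Phi_{pk}$, where $0<a\le1$ and $\Phi\in\{\pm1\}^{P\times N}$ has columns $\Phi_k$. We assume

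$$\frac m{2P}\le\#\{i:p_i=p\}\le\frac{2m}P\quad\text{for all }p, \tag{12}$$

$$\frac P2I\preceq\Phi^{\mathsf T}\Phi\preceq2PI. \tag{13}$$

In particular, $N\le P$. If $\rho_{\mathcal X}$ is uniform on the sites, then (12) gives $\mathcal R_\rho\ge\mathcal R_{\mathbf x}/2$. Put $\nu=\lceil N/2\rceil$ and $j_0=\lceil\nu/4\rceil$.

*Definition 9.* A cone $\mathcal A$ of symmetric $P\times P$ matrices is *$(\delta,\lambda)$-rigid* if the following implication holds. Let $B\in\mathcal A$, let $X$ consist of $\nu$ columns of $\Phi$, and suppose that

$$BH=X+W, \tag{14}$$

where every column of $H$ has $l^1$ norm at most $1$ and every column of $W$ has Euclidean norm at most $\delta$. Then $\sigma_{j_0}(B)\ge\lambda$.

**Proposition 10.** *Assume (12), (13), $N\ge C$, and $a^2m\ge P$. Let $\mathcal A$ be $(\delta,\lambda)$-rigid with $\lambda\le P$, and let*

$$1\le b\le\frac{\lambda\sqrt N}{100P},\qquad b\sqrt{\frac{2P}{a^2m}}\le\delta. \tag{15}$$

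*If $A_0=(K(u_p,u_{p'}))$ belongs to $\mathcal A$, then $\mathcal R_{\mathbf x}(K)\ge b^2/(8m)$.*

*Proof.* The sample matrix is $A=DA_0D^{\mathsf T}$. Let $\Pi_D$ project onto the range of $D$. Let $\Pi_0$ project onto $j_0$ eigenvectors of $A$ whose eigenvalues have the largest moduli. Neither projection depends on the noise.

We have $\|D\Phi\|_F=\sqrt{Nm}$ and $\|D\Phi\|\le2\sqrt m$. By Lemma 7(b), with probability at least $1/2$,

$$|(D\Phi)^{\mathsf T}\xi|\le2\sqrt{Nm},\qquad|\Pi_D\xi|\le2\sqrt P,\qquad|\Pi_0\xi|\ge\sqrt N/6. \tag{16}$$

It suffices to show that, on this event, at least $N/4$ indices $k$ satisfy $\inf_{q,\eta}\|f_{\mathbf z,k}-f_k\|_{\mathbf x}^2\ge b^2/m$.

Suppose not, and put $v_k=aD\Phi_k$, so that $|v_k|=a\sqrt m$. By (16), at most $N/4$ indices have $|\langle\xi,v_k\rangle|>4a\sqrt m$. We can therefore choose $\nu$ indices, each with a minimizer $\alpha_k$ for its own $q$ and $\eta$, such that

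$$w_k:=A\alpha_k-v_k\ \text{ satisfies }\ |w_k|\le b,\qquad|\langle\xi,v_k\rangle|\le4a\sqrt m.$$

The residual is $r_k=\xi-w_k$, and $w_k$ lies in the range of $D$. Hence

$$\langle r_k,A\alpha_k\rangle=\langle\xi-w_k,v_k+w_k\rangle\le4a\sqrt m+2\sqrt P\,b+a\sqrt m\,b\le7ab\sqrt m. \tag{17}$$

Let $\Lambda$ be the largest of the norms $\|\alpha_k\|_1$, attained at $k_*$. It is positive because $b<\sqrt P\le|v_k|$. The vectors $h_k=D^{\mathsf T}\alpha_k/\Lambda$ have $l^1$ norm at most $1$, and (12) gives

$$\Big|\frac\Lambda aA_0h_k-\Phi_k\Big|\le\sqrt{\frac{2P}m}\,\frac{|w_k|}a\le\delta.$$

Rigidity yields $\sigma_{j_0}(A_0)\ge a\lambda/\Lambda$. By (12) again, $\sigma_{j_0}(A)\ge ma\lambda/(2P\Lambda)$. Lemma 8 and (17), applied to $k_*$, now give

$$\frac{ma\lambda}{2P}|\Pi_0r_{k_*}|\le|Ar_{k_*}|\,\Lambda\le7abm.$$

Thus $|\Pi_0\xi|\le b+14Pb/\lambda\le15Pb/\lambda<\sqrt N/6$, which contradicts (16). ∎

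Both of our rigidity estimates rest on the next lemma.

**Lemma 11.** *Assume (13) and (14), with $B$ symmetric and $\delta\le\sqrt P/4$. For every orthogonal projection $\Pi$ on $\mathbb R^\nu$ of rank at least $3\nu/4$,*

$$\sigma_{j_0}(B)\,\|H\Pi\|_F\ge\sqrt{P\nu}/4. \tag{18}$$

*If $B\succeq0$, then also*

$$\sigma_{j_0}(B)\operatorname{tr}(\Pi H^{\mathsf T}BH\Pi)\ge P\nu/16. \tag{19}$$

*In particular, the positive semidefinite cone is $\big(\delta,P/(16(1+\delta))\big)$-rigid.*

*Proof.* Let $Q$ project onto the orthogonal complement of $j_0-1$ eigenvectors of $B$ whose eigenvalues have the largest moduli. Since $j_0-1\le\nu/4$, the range of $\Pi$ contains a subspace of dimension at least $\nu/2$ on which $QX=X$. By (13), $\|QX\Pi\|_F\ge\sqrt{P\nu}/2$. As $\|W\|_F\le\sqrt{P\nu}/4$, we obtain

$$\|QBH\Pi\|_F\ge\sqrt{P\nu}/4.$$

Now (18) follows from $\|QB\|=\sigma_{j_0}(B)$. If $B\succeq0$, then $BQB\preceq\sigma_{j_0}(B)B$, which gives (19).

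For the last statement take $\Pi=I$. Every entry of $BH=X+W$ has modulus at most $1+\delta$, so the trace is at most $\nu(1+\delta)$. ∎

## 4. Refined Lower Bound by Sparsification

The factor $1+\delta$ in Lemma 11 allows for coefficients that concentrate on a few sites where the error is large. For random targets, symmetry limits this possibility. The matrix $H^{\mathsf T}BH$ must be symmetric, whereas $G^{\mathsf T}X$ is far from symmetric whenever $G$ is sparse and has many singular values of comparable size.

**Proposition 12.** *Let $\Phi$ have independent random signs as entries. Suppose that $N\ge C$ and $CN\le P\le\exp(cN^{1/3})$, and put $L=\log P$. With probability at least $1-e^{-N}$, (13) holds and, for $\delta=c\sqrt N/L$:*

*(i) the positive semidefinite cone is $(\delta,\ cP/L^{3/2})$-rigid;*

*(ii) the cone of all symmetric matrices is $(\delta,\ c\sqrt{NP}/L^{5/2})$-rigid.*

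*Proof.* For $P\ge CN$, (13) fails with probability at most $2e^{-2N}$ [19, Theorem 4.6.1]. With a small constant $c_1$ to be fixed below, set

$$d=\Big\lfloor\frac\nu{8L}\Big\rfloor,\qquad J=\Big\lfloor\frac{c_1d^2}{\nu L}\Big\rfloor,\qquad\mu=\sqrt{\frac{2\nu}J},\qquad\delta=\frac d{2048\sqrt\nu}. \tag{20}$$

The hypotheses ensure that $d$ is large, $J\ge1$, and $1\le\mu\le CL^{3/2}$.

Let $\mathcal G$ be the set of $P\times\nu$ matrices each of whose columns is an average of $J$ vectors from $\{0,\pm e_1,\dots,\pm e_P\}$. Then

$$\#\mathcal G\le(2P+1)^{J\nu}\le e^{2c_1d^2},$$

and every $G\in\mathcal G$ has $\|G\|\le\sqrt\nu$.

Call $(t,2t]$ a *band* if $t=2^i/\sqrt\nu$ for an integer $i\ge0$. At most $2L$ bands meet $[0,\sqrt\nu]$. Let $t_*$ be the smallest left endpoint exceeding $2048\mu\sqrt\nu/d$, so that $t_*\le C\mu\sqrt\nu/d$. Let $\Pi_G$ project onto the right singular vectors of $G$ with singular value at most $t_*$.

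*Step 1: two uniform estimates.* Fix the $\nu$ column indices that define $X$. Fix also $G\in\mathcal G$ and a band $(t,2t]$ containing at least $d$ singular values of $G$. Choose $d$ of them and write $GV=U\Sigma$, where $U,V$ have $d$ orthonormal columns and $\Sigma$ is diagonal with entries in $(t,2t]$. Put

$$Y=U^{\mathsf T}XV,\qquad Z=\Sigma Y-(\Sigma Y)^{\mathsf T}.$$

The entries of $Y$ are centered and uncorrelated, with variance one. Hence $\mathbb E\|Z\|_F^2\ge2d(d-1)t^2\ge d^2t^2$. The linear map $X\mapsto Z$ has norm at most $4t$ between Frobenius norms. By Lemma 7(b), $\|Z\|_F\ge td/2$ with probability at least $0.9$.

Apply Lemma 7(c) on two $1/4$-nets of the unit sphere of $\mathbb R^d$, each of size at most $9^d$. This gives $\|Y\|\le8\sqrt d$, and so $\|Z\|\le32t\sqrt d$, with probability at least $0.9$. Since $\|Z\|_*\ge\|Z\|_F^2/\|Z\|$, the median of $\|Z\|_*$ is at least $td^{3/2}/128$.

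The function $X\mapsto\|Z\|_*$ is convex and $4t\sqrt d$-Lipschitz. By Lemma 7(a),

$$\|Z\|_*\ge td^{3/2}/256 \tag{21}$$

except with probability $4e^{-c_2d^2}$, where $c_2\le1/2$ is absolute. By Lemma 7(c),

$$\langle G\Pi_G,X\rangle\le d\,\|G\Pi_G\|_F \tag{22}$$

except with probability $e^{-d^2/2}$.

Take $c_1=c_2/4$. A union bound shows that (21) and (22) hold for all column sets, all $G\in\mathcal G$, and all the bands in question, except with probability

$$4(2L+1)\,2^Ne^{-c_2d^2/2}\le e^{-2N}.$$

Here we used $d^2\ge cN^{4/3}$. From now on we work on this event and assume (13).

*Step 2: sparsification.* Let $B,H,W$ satisfy (14), with $B$ symmetric. For a column $h$ of $H$, consider the random vector equal to $\operatorname{sgn}(h_p)e_p$ with probability $|h_p|$, and to $0$ with the remaining probability. Its mean is $h$. The average $g$ of $J$ independent copies satisfies

$$\mathbb E|h-g|^2\le1/J,\qquad\mathbb E|X^{\mathsf T}(h-g)|^2\le\nu/J,$$

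because each row of $X$ has squared norm $\nu$. Summing over the columns, we find $G\in\mathcal G$ such that $R=H-G$ obeys $\nu\|R\|_F^2+\|X^{\mathsf T}R\|_F^2\le2\nu^2/J$. Together with (20), this gives

$$\|R\|_F\le\mu,\qquad\|X^{\mathsf T}R\|_F\le\mu\sqrt\nu,\qquad\|W\|_F\le d/2048. \tag{23}$$

*Step 3: symmetry.* Suppose that a band $(t,2t]$ contains at least $d$ singular values of $G$, and take $V,\Sigma,Y,Z$ from Step 1. The matrix

$$V^{\mathsf T}H^{\mathsf T}BHV=\Sigma Y+V^{\mathsf T}R^{\mathsf T}XV+(GV)^{\mathsf T}WV+V^{\mathsf T}R^{\mathsf T}WV$$

is symmetric. Subtract its transpose and take nuclear norms. For a $d\times d$ matrix we have $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, and also $\|R^{\mathsf T}W\|_*\le\|R\|_F\|W\|_F$. Hence (23) gives

$$\|Z\|_*\le2\Big(\mu\sqrt{d\nu}+2t\sqrt d\,\|W\|_F+\mu\|W\|_F\Big)\le4\mu\sqrt{d\nu}+\frac{td^{3/2}}{512}.$$

By (21), $t\le2048\mu\sqrt\nu/d<t_*$.

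Every band above $t_*$ therefore contains fewer than $d$ singular values of $G$. So at most $2Ld\le\nu/4$ singular values exceed $t_*$, and $\Pi=\Pi_G$ has rank at least $3\nu/4$. Moreover,

$$\|G\Pi\|_F\le t_*\sqrt\nu\le C\mu\nu/d,\qquad\|H\Pi\|_F\le\|G\Pi\|_F+\mu\le C\mu\nu/d. \tag{24}$$

Since $\mu\nu/d\le CL^{5/2}$, (18) proves (ii).

*Step 4: positivity.* By (22)–(24),

$$\begin{aligned}\operatorname{tr}(\Pi H^{\mathsf T}BH\Pi)&=\langle G\Pi,X\rangle+\operatorname{tr}(\Pi R^{\mathsf T}X)+\langle H\Pi,W\rangle\\&\le d\|G\Pi\|_F+\mu\nu+d\|H\Pi\|_F\le C\mu\nu.\end{aligned}$$

If $B\succeq0$, then (19) gives $\sigma_{j_0}(B)\ge cP/\mu$. This proves (i). ∎

**Corollary 13.** *Let $\Phi$ have the properties in Proposition 12, and assume (12) and $a^2m\ge P$. Then every Mercer kernel satisfies*

$$\mathcal R_{\mathbf x}(K)\ge\frac{cN}{m\log^3P}. \tag{25}$$

*If $P=C_0N$ for an absolute constant $C_0$ and $N$ is large, then every symmetric kernel satisfies (25) with $\log^5P$ in place of $\log^3P$.*

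*Proof.* Apply Proposition 10 with $b=c\sqrt N/L^{3/2}$ in the first case and $b=c\sqrt N/L^{5/2}$ in the second. For small $c$, both upper bounds in (15) hold. The assumptions on $N$ and $P$ give $b\ge1$. ∎

## 5. Error Bounds and Learning Rates

The upper bounds in Theorems 2, 5, and 6 follow from one comparison with coordinatewise shrinkage.

**Lemma 14.** *Assume (12) and (13). Let $\phi_1,\dots,\phi_N$ satisfy $\phi_j(u_p)=\Phi_{pj}$, and let the target be $a\phi_k$. Suppose that every section $K(\cdot,x_i)$ is zero or one of the functions $\kappa\phi_j$, where $\kappa>0$, and that $\kappa\phi_j$ occurs $n_j\ge1$ times. Put*

$$\varepsilon_j=\frac1m\sum_i\xi_i\phi_j(x_i),\qquad\tau_j=\frac{q\eta}{2\kappa^q}\Big(\frac m{n_j}\Big)^{q-1}.$$

*Then $f_{\mathbf z}=\sum_j\hat\gamma_j\phi_j$ with*

$$|\hat\gamma-ae_k|^2\le C\Big(\varepsilon_k^2+\tau_k^2+\sum_{j\ne k}T_j^2\Big), \tag{26}$$

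*where $T_j=(|\varepsilon_j|-\tau_j)_+$ if $q=1$, and $T_j=(|\varepsilon_j|/\tau_j)^{1/(q-1)}$ if $q>1$.*

*Proof.* Put $\gamma_0=ae_k$ and $\Gamma=(D\Phi)^{\mathsf T}D\Phi/m$, so that $I/4\preceq\Gamma\preceq4I$. The penalty is smallest when equal sections receive equal coefficients. Hence $\hat\gamma$ minimizes

$$\tfrac12(\gamma-\gamma_0)^{\mathsf T}\Gamma(\gamma-\gamma_0)-\langle\varepsilon,\gamma\rangle+\sum_j\frac{\tau_j}q|\gamma_j|^q.$$

Let $\tilde\gamma$ be the minimizer with $I$ in place of $\Gamma$, and put $\Delta=\hat\gamma-\tilde\gamma$. Monotonicity of the subdifferential of the penalty gives

$$\langle\Gamma\Delta,\Delta\rangle\le\langle(I-\Gamma)(\tilde\gamma-\gamma_0),\Delta\rangle.$$

Thus $|\hat\gamma-\gamma_0|\le13|\tilde\gamma-\gamma_0|$.

The problem for $\tilde\gamma$ separates into coordinates. Its optimality conditions give $|\tilde\gamma_j|\le T_j$ for $j\ne k$. They also give $|\tilde\gamma_k-a|\le|\varepsilon_k|+2\tau_k$, since $|\tilde\gamma_k|\le|a+\varepsilon_k|\le2$. ∎

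By Lemma 7(c), $\mathbb P(|\varepsilon_j|>t)\le2e^{-mt^2/2}$. For $q=1$ and $\tau_j=\sqrt{2\log N/m}$, integration gives $\mathbb ET_j^2\le4/(Nm)$. For $q>1$ and $\tau_j^2$ comparable to $(Nm)^{1-1/q}/m$, it gives $\mathbb ET_j^2\le C_q(Nm)^{-1/q}$. In these two cases, respectively,

$$\mathbb E_\xi|\hat\gamma-ae_k|^2\le\frac{C\log N}m,\qquad\mathbb E_\xi|\hat\gamma-ae_k|^2\le\frac{C_q(Nm)^{1-1/q}}m. \tag{27}$$

*Proof of Theorem 5.* Take $N=n$, $a=\kappa=1$, and $\Phi_{pk}=u_p^{(k)}$. Under the uniform marginal, let the sites be the inputs themselves, so that $P=m$ and $D=I$. In the second case the sites are the $P$ random vertices, and (12) fails with probability at most $2Pe^{-m/(8P)}$. The lower bounds follow from Proposition 12 and Corollary 13.

At a vertex $u$, the section $K_{\rm sel}(\cdot,u)$ equals $f_j$ if $u$ begins with $\omega_j$, and it vanishes if $u$ begins with none of these patterns. Except with probability $2ne^{-P/(16n)}$, each pattern occurs at between $P/(4n)$ and $2P/n$ sites. All $n_j$ are then comparable to $m/n$, so a single $\eta(n,m,q)$ produces the thresholds required in (27).

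Both errors in (8) are at most $4|\hat\gamma-e_k|^2$. The failure probabilities sum to at most $1/n$. ∎

*Proof of Theorem 6.* The sites are all the vertices, so $P=N$, $a=1$, and $\Phi^{\mathsf T}\Phi=NI$. Condition (12) holds with probability at least $1-1/N$.

Take $b=c\min\{\sqrt N,m^{1/4}\}$ and $\delta=b\sqrt{2N/m}$. For small $c$ and large $N$, we have $b\ge1$, $\delta\le\sqrt N/4$, and $b(1+\delta)\le\sqrt N/1600$. Lemma 11 and Proposition 10 then give (10).

At a vertex $u$, the section $K_{\rm par}(\cdot,u)$ is the product of the $x^{(t)}$ over those $t$ with $u^{(t)}=-1$. Hence (27) gives the upper bound. ∎

*Proof of Theorem 2.* Fix a large integer $C_0$. For each large integer $l$, put

$$N=2^l,\qquad P=C_0N,\qquad a=N^{-\theta/2},\qquad\kappa=N^{-(1-\theta)/2},$$

and fix a matrix $\Phi$ with the properties in Proposition 12.

Divide $[2^{-l},2^{1-l}]$ into $P$ equal intervals with midpoints $u_p$. Let $\chi_p$ be the hat function on the $p$th interval, with $\chi_p(u_p)=1$. Let $k(p)\in\{1,\dots,N\}$ be congruent to $p$ modulo $N$, and define

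$$\phi_k=\sum_p\Phi_{pk}\chi_p,\qquad K_l(x,u)=\kappa\sum_p\phi_{k(p)}(x)\chi_p(u),\qquad K_\theta=\sum_lK_l.$$

The kernel $K_l$ is bounded by $\kappa$ and has Lipschitz constant at most $C\kappa N^2$. The series therefore converges in $C^s$ for $0<s<(1-\theta)/4$.

Let $\mathcal P_\theta$ consist of the distributions $\rho_{l,k}$ under which $x$ is uniform on the sites of level $l$ and $y=a\phi_k(x)+\xi$, with an independent random sign $\xi$.

(ii) Choose the largest $l$ with $C_0N^{1+\theta}\le m$. Then $a^2m\ge P$, and $N$ is comparable to $m^{1/(1+\theta)}$. Since $m/P\ge N^\theta$, condition (12) holds with probability at least $1/2$ for large $m$.

The distributions $\rho_{l,1},\dots,\rho_{l,N}$ share their marginal, so the selected kernel does not depend on $k$. Apply Corollary 13, use $\mathcal R_\rho\ge\mathcal R_{\mathbf x}/2$, and average over the inputs. Some $k$ attains at least the average in (6). This proves (5) and its symmetric version.

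(i) Fix any $l$ and $k$. At most $m$ of the functions $\kappa\phi_j$ occur as sections at the inputs. By Lemma 7(c), all the corresponding indices satisfy $|\varepsilon_j|\le\eta/4$, except with probability $2m^{-3}$. Assume that they do.

First suppose that $m\ge32P\log m$. Then (12) holds except with probability $2m^{-3}$. In that case every $\kappa\phi_j$ occurs, and Lemma 14 applies with $\tau_j=\eta/(2\kappa)$ and $T_j=0$. By (13),

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\eta^2/\kappa^2\le CN^{1-\theta}\frac{\log m}m\le Cm^{-\theta}\log m.$$

Now suppose that $m<32P\log m$. Comparing the objective in (2) with its value at zero gives

$$\eta\|\alpha_{\mathbf z}\|_1\le a^2+\frac2m\sum_i\xi_if_{\mathbf z}(x_i)\le a^2+\frac\eta2\|\alpha_{\mathbf z}\|_1.$$

Hence $\|f_{\mathbf z}\|_\infty\le2\kappa a^2/\eta=2a/(\eta\sqrt N)\le Ca$. The error is therefore at most $Ca^2\le C(\log m/m)^\theta$.

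On the exceptional events we still have $\|f_{\mathbf z}\|_\infty\le\|\alpha_{\mathbf z}\|_1\le4/\eta$. They contribute $O(m^{-2})$ to the expectation, and (4) follows. ∎

*Proof of Theorem 1.* Put

$$\psi(x)=(K(x,x_j))_{j=1}^m,\qquad S=\sum_{i=1}^{m'}\psi(x_i)\psi(x_i)^{\mathsf T},\qquad F=\{x:\psi(x)\psi(x)^{\mathsf T}\preceq S\}.$$

The set $F$ is closed and contains all $m'$ inputs. Let $\hat f$ be the minimum norm least squares fit with features $\psi$ on the $m'$ observations. We first bound the error of $\mathbf 1_F\hat f$.

Add an independent observation with index $m'+1$. Let $\Pi$ be the orthogonal projection onto the column space of the feature matrix of all $m'+1$ inputs. Put $\pi_i=\Pi_{ii}$ and $v=(f_\rho(x_i))_{i\le m'+1}$. Then $\sum_i\pi_i\le m$.

For $i=m'+1$, the rank-one update formula shows that $x_i\in F$ exactly when $\pi_i\le1/2$. In that case the leave-one-out identity gives

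$$\hat f(x_i)=\frac1{1-\pi_i}\sum_{j\ne i}\Pi_{ij}y_j.$$

Given the inputs, this prediction has bias $(\Pi v-v)_i/(1-\pi_i)$ and variance at most $M^2\pi_i/(1-\pi_i)$. If $\pi_i>1/2$, the prediction of $\mathbf 1_F\hat f$ is zero, with squared error at most $M^2\le2M^2\pi_i$. In both cases the conditional mean squared error is at most

$$4(\Pi v-v)_i^2+2M^2\pi_i.$$

The indices $m+1,\dots,m'+1$ are exchangeable. Therefore

$$\mathbb E\|\mathbf 1_F\hat f-f_\rho\|_\rho^2\le\frac{4\,\mathbb E|\Pi v-v|^2+2M^2m}{m'+1-m}. \tag{28}$$

Let $f_{\mathbf z}$ be computed from the first $m$ observations. Its vector of values lies in the range of $\Pi$. By (11), $\langle y-A\alpha,A\alpha\rangle\ge0$, so $|A\alpha|\le|y|$. Its squared errors at the first $m$ inputs therefore sum to at most $4M^2m$. The other inputs are independent of $f_{\mathbf z}$, and so

$$\mathbb E|\Pi v-v|^2\le4M^2m+(m'+1-m)\,\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2.$$

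The right side of (28) is thus at most $4\,\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2+36M^2m/m'$.

Finally, for $j\in\mathbb N$ put

$$g_j(x)=(1-j\operatorname{dist}(x,F))_+,\qquad K'(x,u)=g_j(x)g_j(u)\langle\psi(x),\psi(u)\rangle,\qquad\eta'=1/j.$$

This is a Mercer kernel whose sample matrix does not depend on $j$. Its network with $q=2$ is linear in the outputs. As $j\to\infty$, it converges to $\mathbf 1_F\hat f$ in $L^2_{\rho_{\mathcal X}}$, uniformly over outputs in $[-1,1]^{m'}$.

Take the first $j$ for which this uniform distance is at most $\sqrt{m/m'}$. Then $\|f'-\mathbf 1_F\hat f\|_\rho^2\le M^2m/m'$, and (3) follows. ∎

*Proof of Corollary 3.* For large $m'$, apply Theorem 1 with $m=\lceil(m')^{1/(1+\theta)}\rceil$. For sharpness, apply Theorem 2 with any $\theta'\in(\theta,1)$. The resulting family is learned at the rate $O(m^{-\theta})$, and no Mercer network has an exponent above $\theta'/(1+\theta')$ on it. Let $\theta'\downarrow\theta$. ∎
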